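\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\UE}{\mathcal{UE}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\eneg}{\mathbf{not}\,}
\newcommand{\PI}[1]{\ensuremath{\Pi^{P}_{#1}}}
\newcommand{\SI}[1]{\ensuremath{\Sigma^{P}_{#1}}}
\newcommand{\PE}[1]{\ensuremath{\Pi^{\mathit{EXP}}_{#1}}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
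\newcommand{\Pwv}{\Pi_{\mathrm{wv}}}
\newcommand{\Pcwv}{\Pi_{\mathrm{cwv}}}

\title{On the Exact Complexity of Uniform Equivalence\\ of Epistemic Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic Logic Programs (ELPs) let a rule refer to all answer sets of a
program at once. Two ELPs are uniformly equivalent if no set of input facts
tells them apart. For ground ELPs under the Shen--Eiter semantics, Faber, Morak,
and Woltran proved that this property is \PI3-complete when candidate world
views are compared. For world views they obtained only \PI3-hardness. In this
paper, we show that the problem for world views is \PI4-complete, and that both
problems drop by exactly one level for head-cycle-free, normal, and tight
programs. The lower bounds hold for programs that differ in one rule and use a
single epistemic modality. We also determine the complexity for programs with
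variables over a given finite set of constants. Finally, we answer a question of
the same authors by giving an equivalence notion strictly between strong and
uniform equivalence. For ground ELPs, it is characterized by UE-models and is
\PI2-complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer Set Programming (ASP), a rule is evaluated within a single answer set.
Epistemic Logic Programs (ELPs), which go back to Gelfond~\cite{G91}, lift this
restriction. In the version of Shen and Eiter~\cite{SE16}, a rule body may
contain an expression $\eneg\ell$, which says that $\ell$ fails in some answer
set. One guesses which of these expressions hold and computes the resulting
answer sets. If they confirm the guess, they form a \emph{candidate world view}
(CWV). The intended solutions, the \emph{world views} (WVs), are the candidates
whose guess is subset-maximal. A survey of this and other semantics can be found
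in~\cite{FFG22}.

To simplify a program, one needs to know when it can stand in for another one.
\emph{Strong} equivalence asks that two programs behave alike whatever rules are
added, and \emph{uniform} equivalence asks this only for added facts. For ASP,
the latter is \PI2-complete~\cite{EF03}. Faber, Morak, and Woltran carried both
notions over to ELPs. They showed that strong equivalence is
coNP-complete~\cite{FMW19a}, that uniform CWV-equivalence is \PI3-complete, and
that uniform WV-equivalence is \PI3-hard~\cite{FMW19b}. To our knowledge, the
last bound has not been improved since. They also asked whether some notion lies
between strong and uniform equivalence, preferably with intermediate complexity.

\begin{example}\label{ex:running}
The following program $\Pi_0$ is used in~\cite{SE16} to illustrate maximality
(see also~\cite{FFG22}):
\[ a\gets\eneg\neg b,\neg b;\qquad b\gets\eneg\neg a,\neg a. \]
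The empty guess yields the CWV $\{\emptyset\}$, the full guess yields
$\{\{a\},\{b\}\}$, and the other two guesses yield no CWV. Only the second
candidate is a WV. Now add the constraint $\bot\gets\neg a,\neg b$. It removes
the first candidate, and it has no effect once $a$ or $b$ is a fact. So the
constraint is redundant for WVs under all facts, but only because the candidate
it removes is dominated by another one.
\end{example}

We show that redundancy of this kind costs a further level of the polynomial
hierarchy. That maximality can encode a quantifier is known from the
\SI4-completeness of query answering~\cite{SE16}. The difficulty for uniform
equivalence is that \emph{every} atom of an encoding may be supplied as a fact,
and a fact can destroy a dominating candidate while leaving the dominated one
intact. We avoid this by confining the difference between the two programs to a
single interpretation with two atoms.

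\paragraph{Contributions.} We obtain the following results; see also
Table~\ref{tab}.
\begin{itemize}
\item Uniform WV-equivalence of ground ELPs is \PI4-complete. For
head-cycle-free, normal, and tight ELPs it is \PI3-complete, while uniform
CWV-equivalence is \PI2-complete. Hardness holds already for testing whether one
rule is redundant, and for each of the four epistemic modalities on its own
(Theorem~\ref{thm:main}).
\item For general and for normal function-free ELPs with variables, over a given
finite set of constants, the two problems are complete for the corresponding
levels of the weak exponential hierarchy (Theorem~\ref{thm:nonground}).
\item We introduce \emph{factual equivalence} of ground ELPs. It lies strictly
between strong and uniform equivalence, is the same for CWVs and WVs, is
characterized by UE-models, and is \PI2-complete (Theorem~\ref{thm:char},
Proposition~\ref{prop:chain}, and Theorem~\ref{thm:factual}). This answers the
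question of~\cite{FMW19b}.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
equivalence & general & head-cycle-free, normal, or tight\\
\midrule
strong & coNP \cite{FMW19a} & coNP (membership: \cite{FMW19a})\\
factual & \PI2 & coNP\\
uniform CWV & \PI3 \cite{FMW19b} & \PI2\\
uniform WV & \PI4 & \PI3\\
\bottomrule
\end{tabular}
\caption{Equivalence of ground ELPs. All entries are completeness
results.}\label{tab}
\end{table}

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:factual} introduces factual equivalence, characterizes it, and
separates it from the known notions. Section~\ref{sec:complexity} contains the
complexity results; the proof of its main theorem does not depend on
Section~\ref{sec:factual}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the setting of~\cite{FMW19b}. Programs and sets of atoms are finite, and
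programs are ground unless stated otherwise. The symbol $\subset$ denotes strict
inclusion.

\paragraph{Answer Set Programming (ASP).} A \emph{literal} is an atom $a$ or its
default negation $\neg a$. A \emph{logic program} $P$ is a set of rules $r$ of
the form
\[ a_1\vee\dots\vee a_l\gets a_{l+1},\dots,a_m,\neg\ell_1,\dots,\neg\ell_n, \]
where the $a_i$ are atoms and the $\ell_i$ are literals. The \emph{head} is
$H(r)=\{a_1,\dots,a_l\}$, the \emph{body} $B(r)$ is the right-hand side, and the
\emph{positive body} is $B^+(r)=\{a_{l+1},\dots,a_m\}$. A rule with empty head,
written $\bot$, is a \emph{constraint}. We identify an atom $a$ with the
\emph{fact} $a\gets{}$.

An \emph{interpretation} is a set of atoms, and models are defined classically.
The \emph{GL-reduct} $P^I$ contains $H(r)\gets B^+(r)$ for each $r\in P$ such
that $I$ satisfies all $\neg\ell_i$ in $B(r)$. An \emph{answer set} of $P$ is a
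model $I$ of $P$ such that no $I'\subset I$ is a model of
$P^I$~\cite{GL91,LTT99}. We write $\AS(P)$ for the set of answer sets and call
$P$ \emph{consistent} if it has one. Each atom of an answer set $I$ is
\emph{supported}: it occurs in the head of a rule whose body is true in $I$.

\paragraph{Uniform Equivalence for Logic Programs.} Programs $P_1$ and $P_2$ are
\emph{uniformly equivalent} if $\AS(P_1\cup D)=\AS(P_2\cup D)$ for all sets $D$
of facts. A \emph{UE-model} of $P$ is a pair $(X,Y)$ with $X\subseteq Y$,
$Y\models P$, and $X\models P^Y$, such that no $X'$ with $X\subset X'\subset Y$
is a model of $P^Y$. Programs over the same atoms are uniformly equivalent iff
their sets $\UE(\cdot)$ of UE-models agree~\cite{EF03,PV04}. Deciding this is
\PI2-hard even without double negation~\cite{EF03}.

\paragraph{Epistemic Logic Programs.} An \emph{epistemic literal} has the form
$\eneg\ell$ for a literal $\ell$. An \emph{ELP} $\Pi=(\A,\E,\mathcal R)$ has a
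set $\A$ of atoms, a \emph{domain} $\E$ of epistemic literals over $\A$, and a
set $\mathcal R$ of rules. Heads are as above, and bodies consist of literals
and of expressions $\xi$ and $\neg\xi$ with $\xi\in\E$. Unions of ELPs are taken
componentwise. An atom $a$ can thus occur under four \emph{modalities}:
\[ \eneg a,\qquad \eneg\neg a,\qquad \neg\eneg a,\qquad \neg\eneg\neg a. \]
We call the first two \emph{unnegated} and the last two \emph{negated}. The
second and third are also written $\mathbf Ma$ and $\mathbf Ka$.

A \emph{guess} is a set $\Phi\subseteq\E$. The \emph{epistemic reduct}
$\Pi^\Phi$ is the logic program in which $\eneg\ell$ is replaced by $\top$ if it
belongs to $\Phi$, and by $\neg\ell$ otherwise; here $\neg\neg\neg a$ is read as
$\neg a$. Hence, under $\Phi$, an occurrence of $\eneg\ell$ is true in $I$ iff
$\eneg\ell\in\Phi$ or $I\not\models\ell$, and it never contributes to a positive
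body.

\begin{definition}
The guess of a set $\M$ of interpretations is
\[ \Phi(\M)=\{\eneg\ell\in\E\mid I\not\models\ell\text{ for some }I\in\M\}. \]
The set $\M$ is a \emph{CWV} of $\Pi$ if $\M=\AS(\Pi^{\Phi(\M)})\neq\emptyset$.
Its guess is then called \emph{valid}. A CWV is a \emph{WV} if its guess is
subset-maximal among the valid guesses.
\end{definition}

The \emph{dependency graph} of a program has an edge from each atom of $H(r)$ to
each atom of $B^+(r)$, for every rule $r$; atoms under a modality do not belong
to $B^+(r)$. A program is \emph{tight} if this graph is acyclic, and
\emph{normal} if every head has at most one atom. It is \emph{head-cycle-free}
(HCF) if no two distinct atoms of one head are reachable from each other. Tight
programs and normal programs are HCF.

\paragraph{Equivalence of ELPs.} As in~\cite{FMW19b}, two ELPs under comparison
share $\A$ and $\E$.

\begin{definition}[\cite{FMW19a,FMW19b}]
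ELPs $\Pi_1$ and $\Pi_2$ are \emph{CWV-equivalent} if they have the same CWVs.
They are \emph{uniformly CWV-equivalent} if $\Pi_1\cup D$ and $\Pi_2\cup D$ are
CWV-equivalent for every set $D$ of facts. The WV versions are defined likewise.
They are \emph{strongly equivalent} if $\Pi_1\cup\Gamma$ and $\Pi_2\cup\Gamma$
are CWV-equivalent for every ELP $\Gamma$.
\end{definition}

A fact outside $\A$ is simply added to all answer sets, so it suffices to
consider $D\subseteq\A$.

Enlarging $\E$ does not affect CWVs. Contrary to a remark
in~\cite{FMW19a,FMW19b}, it can affect WVs. Add $c\gets a$ and $c\gets b$ to the
program of Example~\ref{ex:running}. Then $\{\emptyset\}$ is still not a WV, but
it becomes one when $\eneg c$ is put into the domain. We will therefore prove the
lower bounds of our main theorem for every choice of domain.

\section{Factual Equivalence for ELPs}\label{sec:factual}

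Pearce and Valverde~\cite{PV04} showed that uniform equivalence in ASP does not
change if one may add, besides facts, arbitrary formulas built from $\wedge$,
$\vee$, and $\neg$. Such formulas are called factual; see also~\cite{F11}. We
adopt this name for the corresponding ELP rules. For ELPs, they lead to a new
notion.

\begin{definition}
An ELP is \emph{factual} if each of its rules is a constraint or has an empty
positive body. ELPs $\Pi_1$ and $\Pi_2$ are \emph{factually CWV-equivalent}
(resp.\ \emph{WV-equivalent}) if $\Pi_1\cup\Gamma$ and $\Pi_2\cup\Gamma$ are
CWV-equivalent (resp.\ WV-equivalent) for every factual ELP $\Gamma$. The ELP
$\Gamma$ may have new atoms and epistemic literals.
\end{definition}

Such contexts can describe incomplete input, for instance $a\vee b$. Following
\cite{FMW19a}, call a guess $\Phi$ \emph{realizable} in $\Pi$ if $\Phi=\Phi(\M)$
for some non-empty set $\M$ of models of $\Pi^\Phi$. One model for each member of
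$\Phi$ suffices, so we can take $|\M|\le|\E|+1$.

It is observed in~\cite{FMW19b} that comparing the UE-models of all epistemic
reducts does not capture uniform equivalence. Restricted to realizable guesses,
this comparison captures factual equivalence.

\begin{theorem}\label{thm:char}
For ELPs $\Pi_1$ and $\Pi_2$, the following are equivalent:
\begin{enumerate}
\item $\Pi_1$ and $\Pi_2$ are factually CWV-equivalent;
\item $\Pi_1$ and $\Pi_2$ are factually WV-equivalent;
\item $\UE(\Pi_1^\Phi)=\UE(\Pi_2^\Phi)$ for each guess $\Phi$ that is realizable
in $\Pi_1$ or in $\Pi_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1) $\Rightarrow$ (2).} Over a common domain, the CWVs determine the
WVs.

\smallskip\noindent
\textbf{(3) $\Rightarrow$ (1).} Let $\Gamma$ be factual and let $\M$ be a CWV
of, say, $\Pi_1\cup\Gamma$, with guess $\Phi'$. Put $\Phi=\Phi'\cap\E$ and
$P_i=\Pi_i^\Phi$, and let $F$ be the reduct of $\Gamma$ under $\Phi'$. The
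restrictions to $\A$ of the members of $\M$ show that $\Phi$ is realizable in
$\Pi_1$. So $P_1$ and $P_2$ are uniformly equivalent. It suffices to show
$\AS(P_1\cup F)=\AS(P_2\cup F)$, for which we repeat the argument known from
ASP~\cite{PV04}.

Let $Y\in\AS(P_1\cup F)$. Then $Y\in\AS(P_1\cup Y)=\AS(P_2\cup Y)$, so $Y$ is a
model of $P_2\cup F$. Suppose that $X\subset Y$ is a model of $(P_2\cup F)^Y$.
Then $Y\notin\AS(P_2\cup X)=\AS(P_1\cup X)$, so $P_1^Y$ has a model $X'$ with
$X\subseteq X'\subset Y$. The program $F^Y$ consists of rules with empty body,
which $X'$ satisfies because $X$ does, and of negation-free constraints, which
$X'$ satisfies because $Y$ does. This contradicts $Y\in\AS(P_1\cup F)$. The other
inclusion is symmetric.

\smallskip\noindent
\textbf{(2) $\Rightarrow$ (3).} We adapt the selector atoms used for strong
equivalence in~\cite{FMW19a}. Suppose that $\Phi$ is realized by models
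$Y_1,\dots,Y_n$ of, say, $\Pi_1^\Phi$, and that $\Pi_1^\Phi$ and $\Pi_2^\Phi$ are
not uniformly equivalent. Put $D_j=Y_j$ for $1\le j\le n$. If some $Y_j$ is not a
model of $\Pi_2^\Phi$, let $N=\{1,\dots,n\}$. Otherwise let $N=\{0,\dots,n\}$,
and choose $D_0,Y_0\subseteq\A$ such that $Y_0\in\AS(\Pi_i^\Phi\cup D_0)$ for
exactly one $i$.

Take new atoms $s_j$ for $j\in N$. The factual ELP $\Gamma$ has the domain
$\{\eneg\neg s_j\mid j\in N\}$ and, for each $j\in N$, the rules
\begin{align*}
a&\gets\{\neg s_k\mid k\in N,\ k\ne j\} &&\text{for }a\in D_j\cup\{s_j\},\\
\bot&\gets s_j,\neg a &&\text{for }a\in Y_j,\\
\bot&\gets s_j,a &&\text{for }a\in\A\setminus Y_j.
\end{align*}
If $0\in N$, it also has the constraint $\gamma\colon\bot\gets s_1,\eneg\neg s_0$.

Under any guess, an answer set of the reduct of $\Pi_i\cup\Gamma$ contains exactly
one $s_j$, and it then equals $J_j=Y_j\cup\{s_j\}$. The set
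$\M=\{J_1,\dots,J_n\}$ has the guess
$\Phi'=\Phi\cup\{\eneg\neg s_j\mid1\le j\le n\}$. Under $\Phi'$, the constraint
$\gamma$ has no effect, and $J_j$ is an answer set iff
$Y_j\in\AS(\Pi_i^\Phi\cup D_j)$. For $j\ge1$, this just says that
$Y_j\models\Pi_i^\Phi$. For either choice of $N$, therefore, $\M$ is a CWV of
exactly one of the programs $\Pi_i\cup\Gamma$.

A CWV of that program with a strictly larger guess would contain
$J_1,\dots,J_n$ and differ from $\M$, so it would contain $J_0$. Its guess would
then contain $\eneg\neg s_0$, and $\gamma$ would eliminate $J_1$. This is
impossible. So $\M$ is a WV of exactly one of the two programs, and (2) fails.
\end{proof}

From now on, we simply speak of \emph{factual equivalence}. We next compare it
with the known notions.

\begin{proposition}\label{prop:chain}
In the following list, each notion is strictly stronger than the next: strong
equivalence, factual equivalence, uniform CWV-equivalence, uniform
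WV-equivalence.
\end{proposition}

\begin{proof}
The implications hold by definition. The logic programs $\{a\vee b\}$ and
$\{a\gets\neg b;\ b\gets\neg a\}$ are uniformly equivalent, but adding
$\{a\gets b;\ b\gets a\}$ distinguishes them~\cite{EF03}. By
Theorem~\ref{thm:char} with $\E=\emptyset$, they separate the first two notions.

For the next two, take the closed world rules $a'\gets\neg\eneg\neg a$ and
$a'\gets\eneg a$, which are compared in~\cite{FMW19b}. With facts $D$, both have
the single CWV $\{D\}$ if $a\in D$, and $\{D\cup\{a'\}\}$ otherwise. With
$a\vee b$ added, the first has the CWV $\{\{a\},\{b\}\}$. The second does not,
since it derives $a'$ under the guess of that set.

Example~\ref{ex:running} separates the last two notions.\footnote{This separation
is stated in~\cite[Proposition~10]{FMW19b}. We use another example because, in
the one given there, $\{a,b\}$ is an answer set also under the empty guess when
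double negation is treated as in Section~\ref{sec:prelim}. That guess is
therefore not valid.}
\end{proof}

\section{Complexity of Uniform and Factual Equivalence}\label{sec:complexity}

We now come to the main result. The \PI3-completeness in its second item, without
the added restrictions, is the theorem of~\cite{FMW19b}.

\begin{theorem}\label{thm:main}
The following hold for ground ELPs.
\begin{enumerate}
\item Uniform WV-equivalence is \PI4-complete. It is \PI3-complete for HCF, for
normal, and for tight ELPs.
\item Uniform CWV-equivalence is \PI3-complete. It is \PI2-complete for HCF, for
normal, and for tight ELPs.
\end{enumerate}
For each modality $\mu$, the lower bounds hold for pairs $\Pi$ and
$\Pi\cup\{r\}$ in which $\mu$ is the only modality (default negation is allowed)
and $r$ is a normal rule with at most two body elements. They hold for every
choice of a common domain that contains the epistemic literals occurring in the
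rules.
\end{theorem}

\begin{proof}
\textbf{Upper Bounds.} Let $k=2$ in general and $k=1$ for HCF programs. Checking
whether an interpretation is an answer set is in coNP. It takes polynomial time
for HCF programs, by applying the test of~\cite{BD94} to the GL-reduct. Adding
facts and forming epistemic reducts preserve the HCF property. So a \SI{k} oracle
can tell whether a reduct is consistent, whether one of its answer sets falsifies
a given literal, and whether two reducts have different answer sets. Validity of
a guess is thus decidable in polynomial time with this oracle, and being a maximal
valid guess is in \PI{k+1}.

A CWV determines its guess. Hence $\Pi_1$ and $\Pi_2$ are not uniformly
CWV-equivalent iff there are $D\subseteq\A$ and $\Phi\subseteq\E$ such that either
$\Phi$ is valid for exactly one of $\Pi_1\cup D$ and $\Pi_2\cup D$, or it is valid
for both and $\AS(\Pi_1^\Phi\cup D)\ne\AS(\Pi_2^\Phi\cup D)$. This condition is in
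\SI{k+1}. Replacing ``valid'' by ``maximal valid'' gives the condition for WVs,
which is in \SI{k+2}.

\medskip\noindent
\textbf{Lower Bounds.} Let $\chi$ be a propositional formula in negation normal
form over disjoint sets of variables $\vW,\vX,\vY,\vZ$. For a set $\vV$ of
variables, let $L(\vV)=\{v,\bar v\mid v\in\vV\}$ be a set of atoms, with
$\bar{\bar v}=v$. An \emph{assignment} to $\vV$ is a subset of $L(\vV)$ that
contains exactly one of $v$ and $\bar v$ for each $v\in\vV$. Write
$L=L(\vW\cup\vX)$.

\smallskip\noindent
\emph{The inner quantifiers.} These are handled by the saturation technique of
Eiter and Gottlob~\cite{EG95}. Let $R$ be a tight, negation-free program with
exactly one atom in each head and no head in $L(\vW\cup\vX\cup\vY\cup\vZ)$, such
that for each assignment $\alpha$ to all variables, the least model of
$R\cup\alpha$ contains the atom $\sat$ iff $\alpha$ satisfies $\chi$. One atom for
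each subformula gives such a program. Let $P$ consist of $R$ and the rules
\[
s\gets\neg\bar s\quad(s\in L(\vY)),\qquad
z\vee\bar z\quad(z\in\vZ),\qquad
s\gets\sat\quad(s\in L(\vZ)),\qquad
\bot\gets\neg\sat.
\]
Let $Q$ be the set of atoms of $P$ outside $L$. All head atoms of $P$ lie in $Q$.

\begin{claim}\label{cl:test}
For an assignment $\sigma$ to $\vW\cup\vX$, the program $P\cup\sigma$ is
consistent iff $\exists\vY\forall\vZ\,\chi$ is true under $\sigma$.
\end{claim}

An answer set $I$ contains $\sat$, hence all of $L(\vZ)$, and
$\eta=I\cap L(\vY)$ is an assignment. Suppose that $\sigma\cup\eta\cup\zeta$
falsifies $\chi$ for some assignment $\zeta$ to $\vZ$. The least model of
$R\cup\sigma\cup\eta\cup\zeta$ is then a subset of $I$ that lacks $\sat$ and
satisfies the GL-reduct, a contradiction. Conversely, let $\eta$ witness the
formula, and let $I$ be the least model of $R\cup\sigma\cup\eta\cup L(\vZ)$. It
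contains $\sat$ and is a model of $P\cup\sigma$. Every model of the GL-reduct
includes $\sigma$, $\eta$, and some assignment to $\vZ$. It therefore contains
$\sat$, then $L(\vZ)$, and then all of $I$. This proves the claim.

\smallskip\noindent
\emph{The construction.} We use new atoms $b,p,q,t,o,u$. The atoms $b,p,q,t$ are
called \emph{modes}, and the members of $S=L\cup\{p,q,t\}$ are called
\emph{flags}. Mode $b$ will produce one small candidate for each assignment to
$\vW$. Modes $p$ and $q$ enable each other, like the two rules of
Example~\ref{ex:running}, and produce larger candidates that also fix an
assignment to $\vX$. Mode $t$ runs $P$ and spoils a candidate if $P$ is
consistent. Put
\[
\vV_b=\vW,\quad \vV_p=\emptyset,\quad \vV_q=\vV_t=\vW\cup\vX,\qquad
S_b=L(\vW),\quad S_p=S_q=S_t=S.
\]
For each flag $s$, take two more atoms $c_s$ and $e_s$. Write $\mu(a)$ for the
modality $\mu$ applied to $a$. The following abbreviations let us treat the four
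modalities together.
\begin{itemize}
\item If $\mu(a)$ is $\eneg a$ or $\neg\eneg a$, let $\ell_s=c_s$ and $d=c_p$.
Otherwise let $\ell_s=\neg c_s$ and $d=c_t$. In each case, $\mu(c_s)$ is
$\eneg\ell_s$ or its negation.
\item If $\mu$ is unnegated, let $\yes(s)=e_s$ and $\no(s)=\neg e_s$. Otherwise
let $\yes(s)=\neg e_s$ and $\no(s)=e_s$.
\end{itemize}
Let $\A$ be the set of all atoms introduced so far, and let $\E$ be any domain
over $\A$ that contains $\eneg\ell_s$ for all $s\in S$. Consider the following
rules, where $m$ ranges over the modes:
\begin{align}
a_1&\gets\neg a_2,\neg a_3,\neg a_4
 &&\text{whenever }\{a_1,a_2,a_3,a_4\}=\{b,o,q,t\},\label{r:choice}\\
p&\gets o,\neg d,\label{r:p}\\
s&\gets m,\neg\bar s &&\text{for }s\in L(\vV_m),\label{r:assign}\\
c_s&\gets m,\neg s &&\text{for }s\in S,\text{ if }\ell_s=c_s,\label{r:c1}\\
c_s&\gets s &&\text{for }s\in S,\text{ if }\ell_s=\neg c_s,\label{r:c2}\\
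e_s&\gets m,\mu(c_s) &&\text{for }s\in S_m,\label{r:e}\\
H(\rho)&\gets t,B(\rho) &&\text{for }\rho\in P,\label{r:test}\\
u&\gets a &&\text{for }a\in\A\setminus\{o,d,u\},\label{r:u}\\
\bot&\gets s,\yes(\bar s) &&\text{for }s\in L,\label{r:adm}\\
\bot&\gets p,\no(q),\no(t),\label{r:penable}\\
\bot&\gets\neg u,\mu(c_p) &&\text{if $\mu$ is unnegated.}\label{r:idle}
\end{align}
The ELP $\Pwv$ consists of these rules and
\begin{equation}\label{r:wv}
\bot\gets q,\no(p);\qquad\bot\gets q,\yes(t);\qquad\bot\gets t,\no(q).
\end{equation}
The ELP $\Pcwv$, for which we assume $\vX=\emptyset$, has in place of
\eqref{r:wv} the constraints
\begin{equation}\label{r:cwv}
\bot\gets q;\qquad\bot\gets t,\yes(p).
\end{equation}
The additional rule $r$ is
\[
d\gets\neg u\quad\text{if $\mu$ is unnegated},\qquad\qquad
d\gets\neg u,\mu(c_p)\quad\text{if $\mu$ is negated}.
\]
Below, $\Pi$ stands for either of $\Pwv$ and $\Pcwv$. The construction takes
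polynomial time. If $\vZ=\emptyset$, then $\Pi$ and $\Pi\cup\{r\}$ are normal.
They are also tight: $P$ is tight, and each edge that does not come from $P$ leads
to an earlier set in the list $\{b,o,q,t\}$, $\{p\}$, $L$,
$Q\cup\{c_s,e_s\mid s\in S\}$, $\{u\}$.

\smallskip\noindent
\emph{Answer sets.} The reducts under a guess $\Phi$ depend only on
$G=\{s\in S\mid\eneg\ell_s\in\Phi\}$. Say that an interpretation \emph{raises} the
flag $s$ if it falsifies $\ell_s$. Then $G$ yields a CWV iff there are answer sets
under $G$ and together they raise exactly the flags in $G$.

Call an assignment $\sigma$ \emph{admissible} if $\bar s\notin G$ for all
$s\in\sigma$. Call a mode \emph{enabled} if it meets the condition in this table:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $b$ & $p$ & $q$ & $t$\\
\midrule
$\Pwv$ & always & $q\in G$ or $t\in G$ & $p\in G$ and $t\notin G$ & $q\in G$\\
$\Pcwv$ & always & $q\in G$ or $t\in G$ & never & $p\notin G$\\
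\bottomrule
\end{tabular}
\end{center}
A pair $(m,\sigma)$ is \emph{feasible} if $m$ is an enabled mode, $\sigma$ is an
admissible assignment to $\vV_m$, and, in case $m=t$, the program $P\cup\sigma$ is
consistent. Finally, let $J=\{o,d\}$. For both choices of $d$, this
interpretation raises $t$ and does not raise $p$.

\begin{claim}\label{cl:as}
For every guess $\Phi$, the following hold.
\begin{enumerate}
\item[(a)] Each $I\in\AS(\Pi^\Phi)$ contains exactly one mode $m$, and the pair
$(m,I\cap L)$ is feasible. Moreover, $I$ raises exactly the flags it contains, and
$o\in I$ iff $m=p$.
\item[(b)] Each feasible pair $(m,\sigma)$ arises in this way from an answer set,
which is unique if $m\ne t$. For $m=b$, this answer set depends only on $\sigma$,
and we call it $I_\sigma$.
\item[(c)] $\AS((\Pi\cup\{r\})^\Phi)$ equals $\AS(\Pi^\Phi)$ if $p\in G$, and
$\AS(\Pi^\Phi)\cup\{J\}$ if $p\notin G$.
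\end{enumerate}
\end{claim}

Let $I$ be an answer set of $\Pi^\Phi$ or of $(\Pi\cup\{r\})^\Phi$. By
\eqref{r:choice} and supportedness, it contains exactly one of $b,o,q,t$.

Suppose first that $u\notin I$. Then $I\subseteq\{o,d\}$ by \eqref{r:u}, so
$o\in I$, and \eqref{r:p} gives $I=J$. Apart from $r$ and \eqref{r:idle}, the only
rule whose body can hold in $J$ is the rule \eqref{r:choice} for $o$. So $J$ is
not an answer set without $r$. Since $J$ does not raise $p$, the expression
$\eneg\ell_p$ is true in $J$ iff $p\in G$. If $p\in G$, then either
\eqref{r:idle} is violated or the body of $r$ is false, so $J$ is not an answer
set with $r$ either. If $p\notin G$, then $J$ is a model of
$(\Pi\cup\{r\})^\Phi$ whose GL-reduct has the facts $o$ and $d$, so it is an
answer set. In interpretations that contain $u$, the bodies of $r$ and
\eqref{r:idle} are false, and both rules vanish from the GL-reduct. This
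proves~(c).

Now suppose that $u\in I$. If $o\notin I$, then $p$ has no support, so
$p\notin I$. If $o\in I$, then $p\in I$. Otherwise $I$ would contain no mode,
while \eqref{r:p} would force $d\in I$, and every rule \eqref{r:c1} or
\eqref{r:c2} for $d$ has a mode in its positive body. So $I$ contains exactly one
mode $m$, and $o\in I$ iff $m=p$. Since $I$ is a supported model, rules
\eqref{r:assign}--\eqref{r:e} give, in turn:
\begin{enumerate}
\item[(i)] $\sigma=I\cap L$ is an assignment to $\vV_m$;
\item[(ii)] $I$ raises a flag $s$ iff $s\in I$;
\item[(iii)] for $s\in S_m$, $I\models\yes(s)$ iff $s\in G\cup I$; for
$s\notin S_m$, $e_s\notin I$.
\end{enumerate}
Thus $m$, $\sigma$, and $G$ determine $I\setminus Q$. If $m\ne t$, then
$I\cap Q=\emptyset$ by supportedness. Whenever the first body atom of one of the
constraints \eqref{r:adm}, \eqref{r:penable}, \eqref{r:wv}, \eqref{r:cwv} is in
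$I$, the rest of that body tests only flags in $S_m\setminus I$. By (iii), these
constraints say precisely that $\sigma$ is admissible and $m$ is enabled.

Conversely, take an enabled mode $m$ and an admissible assignment $\sigma$ to
$\vV_m$. Let $I$ be an interpretation whose part outside $Q$ is the one just
described, with $I\cap Q=\emptyset$ if $m\ne t$. Note that $d\notin I$ if $m=p$,
by (ii). Then $I$ satisfies all rules except possibly \eqref{r:test}. The
GL-reduct derives all of $I\setminus Q$ through
\eqref{r:choice}--\eqref{r:e} and \eqref{r:u}, in this order. So $I$ is an answer
set if $m\ne t$. Let $m=t$. Every $I'$ with $I\setminus Q\subseteq I'\subseteq I$
satisfies the GL-reduct of the rules other than \eqref{r:test}. It satisfies the
GL-reduct of \eqref{r:test} iff $\sigma\cup(I'\cap Q)$ is a model of
$P^{\sigma\cup(I\cap Q)}$. Hence $I$ is an answer set iff
$\sigma\cup(I\cap Q)\in\AS(P\cup\sigma)$.

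Finally, let $m=b$. By admissibility, a flag in $S_b$ belongs to $G\cup I$ iff it
belongs to $\sigma$. So $I$ does not depend on $G$. This proves (a) and~(b).

\smallskip\noindent
\emph{Added facts.} We first record a property of $D=\emptyset$ and $D=\{o\}$. An
answer set that contains $o$ contains none of $b,q,t$, whether or not $o$ is a
fact. Its GL-reduct therefore has the fact $o$ already by \eqref{r:choice}. So
adding the fact $o$ merely selects the answer sets that contain $o$, namely the
one of mode $p$ and $J$, when they exist.

\begin{claim}\label{cl:t}
Let $D\subseteq\{o\}$, and let $\M$ be a CWV of $\Pi\cup D$ or of
$\Pi\cup\{r\}\cup D$, with flag set $G$. Then $t\notin G$. Consequently, $\M$
contains neither $J$ nor an answer set of mode $t$, and $p\in G$ iff $q\in G$.
\end{claim}

Suppose that $t\in G$. Then $(p,\emptyset)$ is feasible, so $p\in G$, and
$J\notin\M$ by Claim~\ref{cl:as}(c). Mode $q$ is not enabled, so no member of $\M$
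raises $q$, and $q\notin G$. Now mode $t$ is enabled in neither variant. So no
member raises $t$, a contradiction. The consequences follow because $J$ and the
answer sets of mode $t$ raise $t$, and because mode $p$ is now enabled iff
$q\in G$.

\begin{claim}\label{cl:facts}
For every non-empty $D\subseteq\A$, the ELPs $\Pi\cup D$ and $\Pi\cup\{r\}\cup D$
have the same CWVs, and hence the same WVs.
\end{claim}

If $d\in D$, the head of $r$ is a fact. If $D$ has an atom outside $\{o,d\}$, then
every model contains $u$, and $r$ vanishes from its GL-reduct. In both cases, the
two programs have the same answer sets under every guess. This leaves $D=\{o\}$.
By Claim~\ref{cl:t}, a CWV could then consist only of the answer set of mode $p$.
Its flag set would be $\{p\}$, contrary to the same claim. So neither program has
a CWV.

\smallskip\noindent
\emph{Candidate world views.} By Claim~\ref{cl:facts}, only $D=\emptyset$ remains
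to be considered. From here on, $\sigma$ ranges over the assignments to $\vW$ and
$\tau$ over those to $\vX$.

\begin{claim}\label{cl:cwv}
The CWVs are as follows.
\begin{enumerate}
\item[(a)] $\Pwv\cup\{r\}$ has one CWV $\M_{\sigma,\tau}$ for each pair
$\sigma,\tau$ such that $P\cup\sigma\cup\tau$ is inconsistent, and no others. This
CWV contains $I_\sigma$ and has the flag set $\sigma\cup\tau\cup\{p,q\}$.
\item[(b)] The CWVs of $\Pwv$ are those in (a) and, for every $\sigma$, the set
$\{I_\sigma\}$, whose flag set is $\sigma$.
\item[(c)] $\Pcwv\cup\{r\}$ has no CWV. The CWVs of $\Pcwv$ are the sets
$\{I_\sigma\}$ such that $P\cup\sigma$ is inconsistent.
\end{enumerate}
\end{claim}

Let $\M$ be a CWV of one of these programs, with flag set $G$. Since $J\notin\M$,
each $s\in G\cap L$ belongs to an admissible assignment, so $\bar s\notin G$.
Hence there is an admissible assignment $\sigma$ to $\vW$. The answer set
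$I_\sigma$ raises the flags in $\sigma$, so $G\cap L(\vW)=\sigma$. If $q\notin G$,
then by Claim~\ref{cl:t} all members of $\M$ have mode $b$, and $G=\sigma$. If
$q\in G$, then some member has mode $q$. In that case $\Pi=\Pwv$ and
$G=\sigma\cup\tau\cup\{p,q\}$ for some $\tau$. It remains to test these two forms
of $G$, using Claim~\ref{cl:as}.

Let $G=\sigma$. In $\Pwv$, only mode $b$ is enabled, and $\{I_\sigma\}$ is a CWV.
In $\Pcwv$, mode $t$ is enabled as well. So $G$ yields a CWV, namely
$\{I_\sigma\}$, iff $P\cup\sigma$ is inconsistent. In both variants, $r$ adds the
answer set $J$, which raises $t\notin G$. So $G$ yields no CWV in the presence
of~$r$.

Let $G=\sigma\cup\tau\cup\{p,q\}$ and $\Pi=\Pwv$. All modes are enabled, and $r$
adds no answer set. Modes $b$, $p$, and $q$ give three answer sets, including
$I_\sigma$, which together raise exactly $G$. So $G$ yields a CWV iff there is no
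answer set of mode $t$, that is, iff $P\cup\sigma\cup\tau$ is inconsistent. This
proves the claim.

\smallskip\noindent
\emph{World views.} If two CWVs of a program satisfy $\Phi(\M)\subset\Phi(\M')$,
then their flag sets are also strictly included, because the flag set determines
the CWV. By Claim~\ref{cl:cwv}, this forces $\M=\{I_\sigma\}$ and
$\M'=\M_{\sigma,\tau}$ for some $\sigma,\tau$. Conversely,
$\Phi(\{I_\sigma\})\subset\Phi(\M_{\sigma,\tau})$ holds whatever $\E$ is, because
$I_\sigma\in\M_{\sigma,\tau}$ and the flag sets differ. So every
$\M_{\sigma,\tau}$ is a WV of both $\Pwv$ and $\Pwv\cup\{r\}$, and $\{I_\sigma\}$
is a WV of $\Pwv$ iff no $\M_{\sigma,\tau}$ exists. With Claims~\ref{cl:test},
\ref{cl:facts}, and~\ref{cl:cwv}, we obtain:
\begin{align*}
\Pwv\text{ and }\Pwv\cup\{r\}\text{ are uniformly WV-equivalent}
 &\iff\forall\vW\,\exists\vX\,\forall\vY\,\exists\vZ\ \neg\chi,\\
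\Pcwv\text{ and }\Pcwv\cup\{r\}\text{ are uniformly CWV-equivalent}
 &\iff\forall\vW\,\exists\vY\,\forall\vZ\ \chi.
\end{align*}
Evaluating the formulas on the right is \PI4-hard and \PI3-hard, respectively. For
$\vZ=\emptyset$, where the programs are normal and tight, it is \PI3-hard and
\PI2-hard.
\end{proof}

The proof gives somewhat more. By Claim~\ref{cl:facts}, the constructed programs
can differ only for $D=\emptyset$, and the upper bounds allow any restriction of
$D$ to a given set of atoms. So the same completeness results hold for ordinary
WV- and CWV-equivalence, and for uniform equivalence relative to a given set of
input atoms. Also, for $\mu(a)=\eneg a$ no reduct in the construction contains
double negation. The results for general and for normal ELPs therefore also hold
if $\neg\neg a$ is read as $a$, as in~\cite{SE16,EFHW24}.

The theorem also supports the expectation in~\cite{FMW19b} that a compact
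characterization is unlikely. Suppose that uniform WV-equivalence amounted to
equality of two sets of polynomial-size objects, one for each program, whose
members can be recognized in polynomial time with a \SI2 oracle. Then the problem
would be in \PI3, and the polynomial hierarchy would collapse.

We next consider function-free ELPs with variables. Over an infinite set of
constants, uniform equivalence is undecidable already for ASP~\cite{EFTW05}. So
let the input include a finite set $C$ of constants that contains those of the two
programs. Each program stands for its grounding over $C$. The set $\A$ consists of
all ground atoms over $C$ and the predicates of the two programs, and $\E$ consists
of the ground instances of their epistemic literals.

Write $\PE{k}=\mathrm{coNEXP}^{\SI{k-1}}$. We use the following result of Gottlob,
Leone, and Veith~\cite{GLV99}, stated here in its dual form. Given a finite
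structure and a second-order sentence with $k$ alternating blocks of relation
quantifiers, the first universal, followed by a first-order formula, it is
\PE{k}-complete to decide whether the structure satisfies the sentence. Eiter et
al.~\cite{EFHW24} use this result in a similar way for world view existence.

\begin{theorem}\label{thm:nonground}
For function-free ELPs with variables over a given finite set of constants,
uniform WV-equivalence is \PE4-complete and uniform CWV-equivalence is
\PE3-complete. For normal programs, the two problems are \PE3-complete and
\PE2-complete, respectively.
\end{theorem}

\begin{proof}
\textbf{Upper Bounds.} Ground the programs in exponential time and run the
procedures of Theorem~\ref{thm:main}.

\smallskip\noindent
\textbf{Lower Bounds.} Take a structure with universe $C$ and a sentence as above.
Write the sentence in the shape of the appropriate formula at the end of the
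previous proof, with $\chi$ now first-order. Let $\vW,\vX,\vY,\vZ$ be the ground
atoms over $C$ of the quantified relations in the respective blocks. Replace each
atom over a relation of the structure by a formula that lists the tuples of that
relation using equalities, and put $\chi$ into negation normal form.

The program $R$ has facts for equality and inequality on $C$, and one predicate for
each subformula, with the free variables as arguments. The predicate for $\chi$ is
$\sat$. A literal $T(\vec x)$ or $\neg T(\vec x)$ over a quantified relation is
derived from $T(\vec x)$ or $\bar T(\vec x)$, respectively. A conjunction takes one
rule and a disjunction takes two. A subformula $\exists x\,\varphi$ takes one rule
whose body is the atom for $\varphi$. A subformula $\forall x\,\varphi$ takes one
rule whose body lists the atoms for $\varphi[x/c]$ for all $c\in C$. This program
has polynomial size, and its grounding has the properties required of $R$.

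Rule \eqref{r:test} only adds $t$ to the bodies of $P$. Every other family of rules
in the construction has constant size or is indexed by atoms, and can be written
with a constant number of rules for each predicate. For this, the atoms $c_s$ and
$e_s$ get their own predicates for each predicate of $S$. We obtain programs of
polynomial size whose groundings are exactly the programs of the previous proof. So
they are equivalent in the respective sense iff the structure satisfies the
sentence, and they are normal if $\vZ=\emptyset$. If safe rules are required, guard
the variables by a new predicate that holds for all of $C$ by facts in both programs
and is left out of \eqref{r:u}. This only adds the same atoms to all answer sets.
\end{proof}

It remains to place factual equivalence. Although it admits more contexts than
uniform equivalence, its characterization refers only to realizable guesses, which
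have short certificates.

\begin{theorem}\label{thm:factual}
Factual equivalence of ground ELPs is \PI2-complete. It is coNP-complete for HCF,
for normal, and for tight ELPs.
\end{theorem}

\begin{proof}
\textbf{Upper Bounds.} To refute condition (3) of Theorem~\ref{thm:char}, guess
$\Phi$, at most $|\E|+1$ models that realize $\Phi$ in one of the programs, and
sets $D,Y\subseteq\A$. Then check that $Y\in\AS(\Pi_i^\Phi\cup D)$ for exactly one
$i$. This takes two calls to an NP oracle in general, and polynomial time for HCF
programs.

\smallskip\noindent
\textbf{Lower Bounds.} For $\E=\emptyset$, condition (3) is uniform equivalence of
logic programs: if the empty guess is realizable in neither program, both have no
UE-models. This gives \PI2-hardness~\cite{EF03}. For the restricted classes, write
a formula in conjunctive normal form as a set of constraints and compare it with
the single constraint $\bot\gets{}$. If the formula is unsatisfiable, neither
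program has a CWV in any context. Otherwise, adding a model as facts distinguishes
them. This reduction applies to strong equivalence as well.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that uniform WV-equivalence of ground ELPs is \PI4-complete, which
closes the gap left in~\cite{FMW19b}. Unless the polynomial hierarchy collapses,
comparing world views is therefore harder than comparing candidate world views.
Maximality and head cycles each account for one level, whereas the choice of
modality makes no difference. Together with factual equivalence, we obtain a strict
chain of four notions that are complete for coNP, \PI2, \PI3, and \PI4. In
particular, factual equivalence is a sufficient test for uniform WV-equivalence that
accepts more pairs than strong equivalence and is no harder than uniform equivalence
in ASP.

Our main reduction uses default negation, and we have not classified programs in
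which negation occurs only inside the modalities. It would also be interesting to
determine the complexity when world views are compared only on a set of output atoms.

\end{document}
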